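# Output Prediction Below Twice the Noise Bound Requires Exponential Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the output of an unknown system is measured in noise bounded by $\delta$, a nearest neighbor rule predicts it with asymptotic error $\delta$, whereas an identified linear model guarantees only $2\delta$. This paper determines what the factor of two costs. For finite impulse response (FIR) systems of order $L$ and each fixed $1<c<2$, asymptotic error $c\delta$ requires memory exponential in $L$. This holds for a periodic input known in advance, and also for a white input. Near $c=2$ the exponent is of order $(2-c)^2L$, up to a factor $\log(1/(2-c))$, and polynomial memory suffices if and only if $2-c=O(L^{-1/2})$. The upper bounds come from a predictor that stores selected observations and exceeds its error level only $O(L\log L)$ times. Finally, a polynomial-time predictor that exceeds a fixed level below $2\delta$ only polynomially often would solve the learning with errors problem in subexponential time.**

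***Index Terms*—Bounded noise, complexity, fading memory, finite-state predictor, nonparametric, prediction, worst case identification.**

## I. Introduction

We study the resources needed to predict the output of an unknown system under an arbitrary bounded input and an arbitrary disturbance of magnitude at most $\delta$. Kulkarni and Posner [14] proved that, for continuous fading memory systems, a nearest neighbor predictor has pointwise asymptotic error at most $\delta$, which is optimal. They also observed that, for linear systems and inputs bounded by one, prediction from the worst case identifier of Tse *et al.* [19] guarantees only $2\delta$.

The nonparametric method thus has the better guarantee even when the parametric model is correct. However, it keeps all of its data, while a model of order $L$ consists of $L$ numbers. We ask whether any predictor of moderate size can improve on $2\delta$.

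The answer is no, and the threshold is sharp. For FIR systems of order $L$, error $2\delta$ can be attained with polynomial memory, but each fixed smaller multiple of $\delta$ requires exponential memory. The reason is that exponentially many systems can remain consistent with the data forever. A predictor that serves all of them must remember one bit about each. We find the exact order of the width of the transition, and we find the exponent up to a logarithmic factor. That factor cannot be removed from our upper bound without settling an old problem in coding theory. The same threshold appears for computation time.

Earlier work on linear systems reaches $2\delta$ or uses a different criterion. Dead-zone algorithms [7] attain $2\delta+\epsilon$ with $L$ parameters. Worst case identification needs exponentially many samples [5], but it asks for a model that is valid on all inputs. The least mean squares algorithm attains $\delta$ in the root-mean-square sense [8], so our threshold is specific to the pointwise criterion of [14]. Regret bounds such as those in [9] concern cumulative error against the measured output. To our knowledge, no lower bound separating $\delta$ from $2\delta$ in memory or time was known.

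Two lines of work outside systems theory supply tools. First, Joshi *et al.* [11] introduced a weight-doubling rule for learners that cannot see their own mistakes, and Kleinberg *et al.* [12] extended it to countable classes. That rule bounds the number of large errors, but it does not limit the memory used. We modify it so that the weights control the number of stored observations as well.

Second, nearly orthogonal vectors are a standard source of space lower bounds in streaming geometry [1], [22], and a gap between polynomial and exponential space occurs in language generation [6]. For streaming $\ell_\infty$ regression, [22] obtains a factor $O(\sqrt{L\log n})$ in polynomial space. In our problem the regressors are overlapping windows of a single input, the target is never observed, and any finite number of errors is forgiven.

Section II gives the formulation. Section III presents the predictor (Theorem 1) and the memory threshold (Theorem 2). Section IV states the lower bounds on memory (Theorem 3) and computation (Theorem 4). The theorems are proved in Section V, and Section VI returns to general fading memory systems.

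## II. Formulation and Preliminaries

Fix $\delta>0$ and $R\ge2\delta$. The input satisfies $|u_n|\le1$, with $u_n=0$ for $n<0$. The *window* at time $n$ is $U_n=(u_n,\dots,u_{n-L+1})$. The system belongs to
$$\mathcal F(L,R)=\{h\in\mathbb R^L:\|h\|_1\le R\},$$
and
$$y_n=\langle h,U_n\rangle,\qquad z_n=y_n+e_n,\qquad |e_n|\le\delta .$$

A *predictor with $S$ bits* has a state $s_n\in\{0,1\}^S$, with $s_0$ fixed, and operates by
$$\hat y_n=g(s_n,u_n),\qquad s_{n+1}=\phi(s_n,u_n,z_n).$$
The maps $g$ and $\phi$ are arbitrary and may be designed with knowledge of $L$, $R$, and $\delta$. In an *extended* predictor they may also depend on $n$ and on all of $u_0,\dots,u_n$, so that only information about past outputs is charged. Our upper bounds use ordinary predictors, and our lower bounds hold for extended ones.

An *exception at level $a$* is a time at which $|y_n-\hat y_n|>a$. Let $S(c,L)$ be the least number of bits with which a predictor can guarantee
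$$\limsup_{n\to\infty}|y_n-\hat y_n|\le c\delta$$
for all $h\in\mathcal F(L,R)$, all inputs, and all disturbances. We write
$$\gamma=\frac{2-c}{c},\qquad I(\gamma)=\frac{1+\gamma}2\ln(1+\gamma)+\frac{1-\gamma}2\ln(1-\gamma)\ \ge\ \frac{\gamma^2}2 .$$

Two elementary predictors serve as reference points.

- *Table.* Round the inputs to within $\eta/R$ and the observations to within $\eta$. For each rounded window, keep the latest observation and use it as the next prediction at that window. Except at first visits, the error is at most $\delta+3\eta$. Hence $S(c,L)\le e^{O(L)}$ for fixed $c>1$.
- *Dead zone* [7]. Start with $\hat h=0$ and predict $\langle\hat h,U_n\rangle$. If $|z_n-\hat y_n|>\delta+\epsilon$, add $(\epsilon/L)\operatorname{sgn}(z_n-\hat y_n)U_n$ to $\hat h$. Each update lowers $\|\hat h-h\|_2^2$ by at least $\epsilon^2/L$. Hence there are at most $LR^2/\epsilon^2$ exceptions at level $2\delta+\epsilon$.

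## III. Predictor and Main Result

The dead-zone algorithm works because an error above $2\delta$ proves the current model wrong. An error between $\delta$ and $2\delta$ may give no such proof. Our predictor therefore considers all models consistent with the observations it has stored, and favors those it has served badly in the past. It uses the following balancing point.

*Lemma 1:* Let countably many intervals $[a_i,b_i]$ carry positive weights with finite sum, and let $w\{\cdot\}$ denote total weight. There is a point $p$ with
$$w\{a_i>p\}\le w\{b_i\le p\},\qquad w\{b_i<p\}\le w\{a_i\ge p\}.$$

*Proof:* Let $W$ be the sum of the weights. Put the weight of each interval on both of its endpoints, and let $p$ be a median of this measure of mass $2W$. Then $w\{a_i>p\}+w\{b_i>p\}\le W$, which is the first inequality. The second is symmetric. ■

Given $1\le c\le2$ and $0<\epsilon\le\delta$, set
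$$\eta=\epsilon/8,\qquad \Delta=\delta+3\eta,\qquad b=(2-c)\Delta,\qquad B=L\log_2(1+16R/\epsilon).$$
By the usual volume bound, $\mathcal F(L,R)$ contains an $\eta$-net $\mathcal N$ in the $\ell_1$ norm with at most $2^B$ elements. Round each input to a grid in $[-1,1]$ with error at most $\eta/R$, and call the rounded window $x_n$. Round $z_n$ to $\tilde z_n$ with error at most $\eta$.

Start with $V=\mathcal N$, and give each $f\in V$ weight one. At time $n$, proceed as follows.

1. If the range of the numbers $\langle f,x_n\rangle$, $f\in V$, has length at most $2c\Delta$, predict its midpoint.
2. Otherwise, predict the point of Lemma 1 for the intervals $[\langle f,x_n\rangle-b,\ \langle f,x_n\rangle+b]$, $f\in V$, with a fixed rule for ties.
3. If step 2 was used and $|\tilde z_n-\hat y_n|>\Delta-b$, store $(x_n,\tilde z_n)$ and make two updates. Remove from $V$ each $f$ with $|\tilde z_n-\langle f,x_n\rangle|>\Delta$. Then double the weight of each remaining $f$ with $|\langle f,x_n\rangle-\hat y_n|>b$.

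The set $V$ and its weights can be recomputed from the stored pairs. The state therefore consists only of these pairs and the last $L-1$ rounded inputs.

The important feature is that weights are doubled at distance $b$, which is much smaller than the error level $c\Delta$ when $c$ is near two. This forces any two surviving models to agree closely on almost all stored windows. Yet a window is stored only when two survivors disagree on it strongly. Linear algebra limits how often both can happen.

*Theorem 1:* For every $h\in\mathcal F(L,R)$, input, and disturbance, the predictor above has at most $B$ exceptions at level $c\delta+\epsilon$. Suppose further that $0<\beta<1$, that $\beta\ge\gamma$, and that the integer $d\ge1$ satisfies
$$6\beta^{2d}D\le1,\qquad D=\binom{L+d-1}{d}.\tag{1}$$
Then the number of pairs it ever stores is at most
$$(2B+1)\,dD\log_2\frac{LR^2}{\beta^2\delta^2},\tag{2}$$
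and each pair occupies $O(L\log(R/\epsilon))$ bits.

Combining this with the lower bound of the next section gives our main result.

*Theorem 2:* Fix $R\ge2\delta$.

1. For $1<c<2$ and every $L$,
$$S(c,L)\ge\left\lfloor\frac{e^{I(\gamma)L}}{16L}\right\rfloor .$$
In particular, $S(c,L)=e^{\Theta(L)}$ for each fixed $c\in(1,2)$.
2. For $8/5\le c\le2$ and every $L$,
$$S(c,L)\le CL^8\exp\big(36\gamma^2L\ln(1/\gamma)\big),$$
where $C$ depends only on $R/\delta$, and the exponent is read as zero when $\gamma=0$.
3. For any sequence $c_L\in(1,2]$, the quantity $S(c_L,L)$ is bounded by a polynomial in $L$ if and only if $2-c_L=O(L^{-1/2})$.

*Notes:*

- On $\pm1$ inputs, the table of Section II has about $2^L$ entries. The lower bound uses only such inputs, and $I(\gamma)\to\ln2$ as $c\downarrow1$. For binary inputs, plain memorization therefore has the optimal exponent in this limit.
- The bound $B$ is optimal up to its logarithmic factor when $R\ge4L\delta$. An impulse input and taps of $\pm4\delta$ force $L$ exceptions.
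- The predictor never has more than $B$ exceptions, however much it stores. Its memory is spent on avoiding errors that it would be unable to detect.

## IV. Lower Bounds on Memory and Computation

Extend each word $x\in\{\pm1\}^L$ by setting $x(k)=1$ for $k\notin\{1,\dots,L\}$, and put
$$x^{[t]}=(x(1+t),\dots,x(L+t)).$$
Suppose the input consists of $L$ ones, then $x(L),\dots,x(1)$, then $L$ ones. During the last $2L$ steps, the window runs through $x^{[t]}$ for $t=L-1,\dots,-L$. We call those with $t\ne0$ the *side windows* of $x$.

For $0\le\mu<1$, words $x_1,\dots,x_M$ form a *$\mu$-code* if:

C1) $|\langle x_i,x_j\rangle|\le\mu L$ for $i\ne j$;

C2) $|\langle x_i,U\rangle|\le(1+\mu)L/2$ for every $i$ and every side window $U$ of every word.

*Lemma 2:*

1. For $0<\gamma<1$ there is a $\mu$-code with $\mu<\gamma$ and $M=\lfloor e^{I(\gamma)L}/(16L)\rfloor$ words.
2. If some $M$ words satisfy C1) and $4LM^2<e^{L/8}$, then there is a $\mu$-code with $M$ words.

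*Proof:* Let $r$ be a uniform random word and let $t\ne0$. The products $r(k)r(k+t)$, $1\le k\le L$, determine $r$ recursively from one end. They are therefore independent uniform signs.

For part 1, assume $M\ge1$ and draw $2M$ independent uniform words. Unless $i=j$ and $t=0$, the quantity $\langle x_i,x_j^{[t]}\rangle$ is a sum of $L$ independent uniform signs. By Chernoff's bound, its magnitude reaches $\gamma L$ with probability at most $2e^{-I(\gamma)L}$. Call $(i,j)$ bad if this happens for some such $t$ with $-L\le t<L$. The expected number of bad ordered pairs is at most $4M^2\cdot4Le^{-I(\gamma)L}\le M$. Take an outcome with at most $M$ bad pairs and delete one word from each. At least $M$ words remain, and all these inner products among them have magnitude at most $\mu L$ for some $\mu<\gamma$. This gives C1) and C2).

For part 2, multiply all the words coordinatewise by one uniform random word $r$. This preserves C1). Each of the fewer than $2LM^2$ inner products in C2) becomes a sum of $L$ independent uniform signs, and exceeds $L/2$ in magnitude with probability at most $2e^{-L/8}$. The union bound finishes the proof. ■

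*Theorem 3:* Suppose a $\mu$-code with $M$ words exists, and let $A=2\delta/(1+\mu)$. Consider extended predictors with $S$ bits.

1. There is a periodic $\pm1$ input with the following property. For every predictor with $S<M$, some $h\in\mathcal F(L,2\delta)$ and some disturbance give $|y_n-\hat y_n|\ge A$ infinitely often.
2. Let the input be i.i.d. uniform on $\{\pm1\}$. For every predictor with $S<M$, some $h\in\mathcal F(L,2\delta)$ and some disturbance of the form $e_n=E(U_n)$ give the same conclusion with positive probability.
3. Let $1\le S\le M/6$, and allow the predictor to be randomized. For some periodic input, $h\in\mathcal F(L,2\delta)$, and disturbance, the times at which $|y_n-\hat y_n|\ge A$ have expected upper density at least $1/(48LS)$.

*Notes:*

- A known system can be added to every system in the proof, since an extended predictor can subtract its response. The bound thus holds at any signal-to-noise ratio.
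- For small $\gamma$, the best known bounds on the rate of binary codes with pairwise correlations below $\gamma$ in magnitude have orders $\gamma^2$ and $\gamma^2\ln(1/\gamma)$; see [2], [10]. By Lemma 2 and Theorem 3, lowering the order of the exponent in part 2 of Theorem 2 would narrow this long-standing gap.

We next allow unlimited storage and restrict time instead. Take $\delta=1$. Call an algorithm *efficient at level $c$* if it has polynomially many (in $L$) exceptions at level $c$ on $\mathcal F(L,L)$, and computes each prediction from rational data in time polynomial in $L$ and the length of the data. The dead-zone algorithm is efficient at every level $c>2$.

A *$k$-junta* is a function $G:\{\pm1\}^N\to\{\pm1\}$ that depends on $k$ unknown coordinates. An online learner receives points $v$ one at a time, guesses $G(v)$, and is then told its value.

*Theorem 4:* Suppose an algorithm is efficient at some level $c<2$.

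1. For $2\le k\le N$, $k$-juntas can be learned online with $2^kN^{O(\sqrt k)}$ mistakes. The time spent on the $t$th point is polynomial in $N^{\sqrt k}$ and $t$.
2. Let $2\le q\le\lambda^{O(1)}$. Samples $(a,\langle a,s\rangle+\xi)\in\mathbb Z_q^\lambda\times\mathbb Z_q$, with $s$ secret and $|\xi|<q/8$, can be distinguished from uniform samples using time and samples $\exp(O(\lambda^{2/3}\log^{3/2}\lambda))$.

*Notes:*

- Theorem 4 is a reduction, so the hardness it gives is conditional. The algorithms we know for general juntas take time $N^{\Omega(k)}$ [15], [20]. Those we know for the problem in part 2, learning with errors, take time exponential in $\lambda$ at this noise level.
- The passage from part 1 to part 2 follows the method of learning a decryption function [13]. Vardi [21] uses that method to derive hardness of juntas from learning with errors. The new step here is part 1.

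## V. Proofs of Theorems

### A. Proof of Theorem 1

We need a sequential version of Alon's rank bound [2]. It combines tensor powers, as in [2] and [3], with a determinant argument of the kind used in [18] and [22]. See [17] for related bounds on triangular matrices.

*Lemma 3:* Assume (1) and let $K\ge1$. Let $x_j,\psi_j\in\mathbb R^L$, $1\le j\le m$, satisfy $\|x_j\|_\infty\le1$, $\|\psi_j\|_1\le K$, and
$$\langle\psi_j,x_j\rangle\ge1,\qquad|\langle\psi_j,x_i\rangle|\le\beta\quad\text{for }i<j.$$
Then $m\le dD\log_2(LK^2/\beta^2)$.

*Proof:* The vectors $X_j=x_j^{\otimes d}$ and $\Psi_j=\psi_j^{\otimes d}$ lie in the $D$-dimensional Euclidean space of symmetric tensors. They satisfy $\|X_j\|^2\le L^d$, $\|\Psi_j\|^2\le K^{2d}$, and $\langle\Psi_j,X_i\rangle=\langle\psi_j,x_i\rangle^d$. On this space define
$$Q_1=(\beta/K)^{2d}\,\mathrm{Id},\qquad Q_{j+1}=\frac{DQ_j+X_jX_j^T}{D+1}.$$
Each $Q_j$ is positive definite and is a convex combination of $Q_1$ and the $X_iX_i^T$ with $i<j$. Hence its eigenvalues are at most $L^d$, and $\Psi_j^TQ_j\Psi_j\le\beta^{2d}$. By the Cauchy–Schwarz inequality,
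$$X_j^TQ_j^{-1}X_j\ge\frac{\langle\Psi_j,X_j\rangle^2}{\Psi_j^TQ_j\Psi_j}\ge\beta^{-2d}\ge6D .$$
Therefore
$$\frac{\det Q_{j+1}}{\det Q_j}=\Big(\frac D{D+1}\Big)^D\Big(1+\frac{X_j^TQ_j^{-1}X_j}D\Big)\ge\frac7e>2 .$$
It follows that $2^m(\beta/K)^{2dD}\le L^{dD}$. ■

*Proof of the theorem:* Choose $f^*\in\mathcal N$ with $\|f^*-h\|_1\le\eta$. For all $n$,
$$|y_n-\langle f^*,x_n\rangle|\le2\eta,\qquad|\tilde z_n-\langle f^*,x_n\rangle|\le\Delta,\tag{3}$$
so $f^*$ is never removed.

We first show that the total weight of $V$ never increases. Consider a time at which a pair is stored. By symmetry, assume $\tilde z_n>\hat y_n+\Delta-b$. Every surviving $f$ has
$$\langle f,x_n\rangle\ge\tilde z_n-\Delta>\hat y_n-b .$$
Thus every model whose interval has right endpoint at most $\hat y_n$ is removed, and every doubled model has left endpoint greater than $\hat y_n$. By Lemma 1, the weight added is at most the weight removed. The total weight starts at no more than $2^B$, so
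$$\text{no model is doubled more than $B$ times.}\tag{4}$$

At an exception, (3) gives $|\langle f^*,x_n\rangle-\hat y_n|>c\delta+6\eta\ge c\Delta$. Then step 1 was not used, and $|\tilde z_n-\hat y_n|>(c-1)\Delta=\Delta-b$. A pair is therefore stored, and $f^*$ is doubled because $c\Delta\ge b$. By (4), there are at most $B$ exceptions.

Now relabel the stored windows as $x_1,x_2,\dots$. Just before $x_j$ was stored, $V$ contained models $f_j^+$ and $f_j^-$ with $\langle f_j^+-f_j^-,x_j\rangle>2c\Delta$. Put
$$\psi_j=\frac{f_j^+-f_j^-}{2c\Delta}.$$
Then $\langle\psi_j,x_j\rangle>1$ and $\|\psi_j\|_1\le R/\delta$.

Say that $i<j$ *conflicts* with $j$ if $f_j^+$ or $f_j^-$ was doubled when $x_i$ was stored. By (4), at most $2B$ earlier indices conflict with $j$. For every other $i<j$, both models were within $b$ of the same prediction, so
$$|\langle\psi_j,x_i\rangle|\le\frac{2b}{2c\Delta}=\gamma\le\beta .$$
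Color the indices in increasing order with at most $2B+1$ colors, giving conflicting indices different colors. Lemma 3, with $K=R/\delta$, applies to every finite subset of a color class. This gives (2).

Finally, a stored pair consists of $L+1$ numbers from grids of size $O(R/\epsilon)$. ■

### B. Proof of Theorem 2

We use Theorem 3, which is proved independently below.

*Part 1.* The code in part 1 of Lemma 2 has $A=2\delta/(1+\mu)>2\delta/(1+\gamma)=c\delta$, so Theorem 3 gives the lower bound. The table of Section II gives the upper bound $e^{O(L)}$.

*Part 2.* Here $\gamma\le1/4$. Apply Theorem 1 with $\epsilon=\delta/(24\sqrt L)$ and with $c'=c-\epsilon/\delta\ge1$ in place of $c$. The resulting error level is $c\delta$. We may take $\beta=\gamma+1/(12\sqrt L)\le1/3$, since
$$\frac{2-c'}{c'}=\gamma+\frac{2\epsilon}{\delta cc'}\le\beta .$$
Let $d=\max\{4,\lceil9\beta^2L\rceil\}$. The bound $D\le(e(L+d)/d)^d$ gives
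$$\beta^{2d}D\le(2e/9)^d<1/6,$$
so (1) holds. Also $9\beta^2L\le18\gamma^2L+1/8$, so $d\le18\gamma^2L+4$ and
$$D\le\beta^{-2d}\le(12\sqrt L)^8\exp\big(36\gamma^2L\ln(1/\gamma)\big).$$
Both $B$ and the size of a pair are $O(L\log2L)$. Moreover $d=O(L)$, and the logarithm in (2) is $O(\log2L)$. Multiplying these bounds proves part 2.

*Part 3.* If $\gamma=O(L^{-1/2})$, then $\gamma^2L\ln(1/\gamma)=O(\log L)$, and part 2 gives a polynomial bound.

Conversely, suppose $(2-c_L)\sqrt L$ is unbounded. Fix an integer $\ell\ge1$, and let $q$ be the power of two in $(L/2,L]$. The Weil–Carlitz–Uchiyama bound [4] states that a polynomial $P$ of odd degree over $\mathbb F_q$ satisfies
$$\Big|\sum_{\xi\in\mathbb F_q}(-1)^{\operatorname{Tr}P(\xi)}\Big|\le(\deg P-1)\sqrt q .$$
Take the $q^\ell$ words $\big((-1)^{\operatorname{Tr}P(\xi)}\big)_{\xi\in\mathbb F_q}$ with $P(\xi)=\sum_{i=1}^\ell a_i\xi^{2i-1}$. They have length $q$ and satisfy C1) with $\mu=(2\ell-2)/\sqrt q$. For large $L$, part 2 of Lemma 2 yields a $\mu$-code of the same size.

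For infinitely many $L$ we have $\mu<(2-c_L)/c_L$. For these $L$, Theorem 3 gives
$$S(c_L,L)\ge S(c_L,q)\ge q^\ell>(L/2)^\ell .$$
Since $\ell$ is arbitrary, no polynomial bound holds. ■

### C. Proof of Theorem 3

For $\sigma\in\{\pm1\}^M$ and $1\le j\le M$, define
$$h_{\sigma,j}=\sigma_jAx_j/L .$$
Then $\|h_{\sigma,j}\|_1=A\le2\delta$. For $i\ne j$, C1) gives
$$\|h_{\sigma,i}-h_{\sigma,j}\|_1=\frac AL\big(L-\sigma_i\sigma_j\langle x_i,x_j\rangle\big)\le A(1+\mu)=2\delta .$$
Hence, for fixed $\sigma$ and any window $U$, the $M$ closed intervals of radius $\delta$ about the points $\langle h_{\sigma,j},U\rangle$ have a common point. Let $Z_\sigma(U)$ be the common point nearest zero, and give the predictor the observations $z_n=Z_\sigma(U_n)$. These are valid observations for all $M$ systems at once. In particular, the run of the predictor depends on $\sigma$ but not on $j$.

On side windows, C2) shows that every interval contains zero. At $U=x_j$, the $j$th interval is $\sigma_j[A-\delta,A+\delta]$. The others contain $\pm(\delta-A\mu)$, and $\delta-A\mu=A-\delta>0$. Thus
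$$Z_\sigma(U)=0\ \text{ on side windows},\qquad Z_\sigma(x_j)=\sigma_j(A-\delta).\tag{5}$$
When $U_n=x_j$, regard the sign of $\hat y_n$ as a *guess* of $\sigma_j$, counting zero as positive. A wrong guess is an error of at least $A$ for the system $h_{\sigma,j}$.

*Part 1.* Start the input with $L$ ones. Then repeat forever a cycle that presents $x_1,\dots,x_M$ in turn, each in reverse order and followed by $L$ ones.

Consider any cycle. Since $2^S<2^M$, two vectors $\sigma\ne\sigma'$ lead to the same state at its start. Let $j$ be the first index at which they differ. By (5), the two runs receive the same observations in this cycle until they guess the $j$th sign. They make the same guess, so one of them is wrong.

Every cycle thus contains an error of at least $A$ for some pair $(\sigma,j)$. There are finitely many pairs, so one of them occurs infinitely often.

*Part 2.* Divide time into blocks of length $2L$, and condition on the inputs before a given block. If its first $L$ inputs are ones, then some $\sigma\ne\sigma'$ lead to the same state after these $L$ steps. Choose $j$ with $\sigma_j\ne\sigma_j'$. If the next $L$ inputs present $x_j$, then by (5) both runs make the same guess at the end of the block.

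Each block therefore has conditional probability at least $4^{-L}$ of containing an error of at least $A$ for some pair $(\sigma,j)$. Almost surely, infinitely many blocks do. Hence some fixed pair has infinitely many such errors with positive probability. Its disturbance is $E(U)=Z_\sigma(U)-\langle h_{\sigma,j},U\rangle$.

*Part 3.* Keep only $M=6S$ words, use the input of part 1, and draw $\sigma$ uniformly. Fix a cycle and the random choices of the predictor.

For each state $s$, let $W_s$ be the number of correct guesses when the cycle is run from $s$. By (5), the $j$th guess depends only on $s$ and $\sigma_1,\dots,\sigma_{j-1}$. So $W_s$ is binomial with parameters $M$ and $1/2$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_sW_s\le\frac M2+\sqrt{\frac{MS\ln2}2}<\frac{3M}4 .$$
For an independent uniform index $J$, the guess of $\sigma_J$ in each cycle is therefore wrong with probability at least $1/4$.

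A cycle has length $2LM=12LS$. By the reverse Fatou lemma, the wrong guesses of $\sigma_J$ have expected upper density at least $1/(48LS)$. Some value of $(\sigma,J)$ attains this bound. ■

### D. Proof of Theorem 4

*Part 1.* Choose a rational $\mu\in(0,1)$ with $A=2/(1+\mu)>c$, and let $d=\lceil\sqrt{k/\mu}\rceil$. For an assignment $\alpha$ to the $k$ relevant coordinates of $G$, let $s_\alpha(v)$ count those on which $v$ agrees with $\alpha$. Following [16], put
$$p_\alpha(v)=\frac{T_d\big(s_\alpha(v)/(k-1)\big)}{T_d\big(k/(k-1)\big)},$$
where $T_d$ is the Chebyshev polynomial. We have $|T_d|\le1$ on $[0,1]$ and $T_d(1+\xi)\ge1+d^2\xi$ for $\xi\ge0$. So $p_\alpha(v)=1$ if $v$ agrees with $\alpha$ on all $k$ coordinates, and $|p_\alpha(v)|\le\mu$ otherwise.

The multilinear expansion of $p_\alpha$ has degree at most $d$. Its coefficients are Fourier coefficients of a function bounded by one, so they have magnitude at most one.

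List every multilinear monomial of degree at most $d$ twice, as $\chi_0,\dots,\chi_{m-1}$, where $m\le2(N+1)^d$. Let
$$L=2m^3,\qquad\pi_i=i+2mi^2<L .$$
For $i\ne j$, the difference $\pi_i-\pi_j$ determines $i-j$ by reduction modulo $2m$, and then determines $i+j$. Thus the set $\{\pi_i\}$ meets each nonzero translate of itself in at most one point.

Let $x(v)$ be the window with $\chi_i(v)$ at lag $\pi_i$ and zeros elsewhere. Let $h_\alpha$ be supported on the same lags, with the tap at $\pi_i$ equal to $G(\alpha)A/2$ times the coefficient of $\chi_i$ in $p_\alpha$. All taps have magnitude at most one, so $h_\alpha\in\mathcal F(L,L)$, and
$$\langle h_\alpha,x(v)\rangle=G(\alpha)A\,p_\alpha(v).$$

On receiving $v$, the learner feeds the predictor $x(v)$ in reverse order, followed by $L$ zeros. At the step that completes $x(v)$, it guesses the sign of the prediction, learns $G(v)$, and supplies the observation $(A-1)G(v)$. At all other steps it supplies zero.

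These observations are valid for every $h_\alpha$:

- At the completing step, if $v$ agrees with $\alpha$, the output is $AG(v)$ and the disturbance has magnitude one.
- At the completing step, if $v$ does not agree with $\alpha$, the disturbance has magnitude at most $A\mu+A-1=1$.
- At every other step, at most one nonzero input meets a nonzero tap, so the output has magnitude at most one.

A mistake on a point that agrees with $\alpha$ is an error of at least $A>c$ for $h_\alpha$. There are $L^{O(1)}$ such errors for each of the $2^k$ assignments. Since $L=N^{O(\sqrt k)}$, the bounds on mistakes and time follow.

*Part 2.* Split the $\lambda$ coordinates into $\lceil\lambda^{2/3}\rceil$ groups of size $O(\lambda^{1/3})$. Given a sample $(a,w)$, draw a uniform bit $\tau$ and put $w'=w+\tau\lfloor q/2\rfloor$. Form a point $v$ from the binary digits of $w'$ and of the inner products, modulo $q$, of each group of $a$ with every possible value of the secret on that group. Then $\log N=O(\lambda^{1/3}\log\lambda)$.

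If $w=\langle a,s\rangle+\xi$ with $|\xi|<q/8$, then $w'-\langle a,s\rangle$ determines $\tau$. So $\tau$ is a fixed function of $k=O(\lambda^{2/3}\log\lambda)$ coordinates of $v$. By part 1, the learner makes at most $K=\exp(O(\lambda^{2/3}\log^{3/2}\lambda))$ mistakes in guessing $\tau$.

If the samples are uniform, then $\tau$ is independent of $v$. In $4K$ rounds there are then more than $K$ mistakes, except with probability at most $e^{-K/2}$. Counting mistakes distinguishes the two cases. A run that exceeds its time bound is declared uniform. ■

## VI. Fading Memory Systems

The class studied in [14] contains all stable causal linear time-invariant systems, so the lower bound applies to it.

*Corollary 1:* Over the linear systems with $\|h\|_1\le2\delta$, every extended predictor with finitely many bits has worst case asymptotic error at least $2\delta$. This equals the worst case error of predicting zero.

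*Proof:* Given $S$ and $\gamma\in(0,1)$, take $L$ so large that the code in part 1 of Lemma 2 has more than $S$ words. Theorem 3 gives asymptotic error at least $2\delta/(1+\gamma)$. Let $\gamma\to0$. ■

With unlimited memory and time, on the other hand, the level $\delta$ can be approached with few exceptions and without knowing $\delta$. The next statement applies the method of [11], [12], and we include it for comparison.

*Proposition 1:* Let a class of causal systems have finite covering numbers $N(\epsilon)$ in the metric $\sup_{\|u\|_\infty\le1}\|H(u)-G(u)\|_\infty$. There is a predictor, not depending on $\delta$, that for every $k\ge1$ has at most
$$\log_2N(2^{-k})+2\log_2\big((k+1)(2^k\delta+3)\big)$$
exceptions at level $\delta+3\cdot2^{-k}$.

*Proof:* For each $k,m\ge1$ and each $G$ in a minimal $2^{-k}$-net, form a candidate whose interval at time $n$ has center $G(u)_n$ and radius $m2^{-k}$. Give it weight $[k(k+1)m(m+1)N(2^{-k})]^{-1}$. Predict by Lemma 1. Discard the candidates whose intervals miss $z_n$, and double the weights of the remaining ones whose intervals miss $\hat y_n$. By Lemma 1, the total weight stays at most one.

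The candidate with $G$ nearest the true system and $m=\lceil2^k\delta\rceil+1$ is never discarded. It is doubled at every exception at the stated level. Its initial weight gives the bound. ■

## VII. Summary and Remarks

The advantage of nearest neighbor prediction over prediction from an identified model depends on memorization. Even for a linear system of known order and a known noise bound, every fixed improvement on $2\delta$ requires exponential memory. Polynomial memory can lower the level by a multiple of $\delta/\sqrt L$, and by no more. The number of exceptions shows no such threshold: by Theorem 1, $O(L\log(R/\epsilon))$ suffice at every level from $\delta+\epsilon$ upward.

Two questions remain. The first is the exact exponent of $S(c,L)$, which is tied to the rate of balanced binary codes. The second concerns knowledge of $\delta$. The table and Proposition 1 do not use it, but the predictor of Theorem 1 does. We do not know whether the bound in part 2 of Theorem 2 can be attained without it.
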